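\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\KL}{\mathrm{D}_{\mathrm{KL}}}
\newcommand{\bS}{\bar\Sigma}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Deception with Few Omissions:\\ Optimal Missingness Rates for Poisoning Causal Structure Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adversary who cannot alter authenticated data can still bias causal structure learning by withholding entries. Koyuncu, Gittens, Yener and Yung showed that rejection sampling makes a chosen structural causal model (SCM) a maximizer of the observed-data likelihood. Their attack needs a bounded density ratio, which fails for KL-optimal Gaussian targets, and the fraction of entries it hides can tend to one with the number $d$ of variables. We give an attack on general SCMs that performs rejection sampling in stages. For linear Gaussian SCMs it makes every target the unique maximizer, with no condition on the density ratio. When condition numbers are bounded, a target at KL-divergence $\beta$ costs a missingness rate of $O(\sqrt{\beta/d})$, and no attack has a better worst-case order. At the price of a logarithmic factor, which is necessary, a finite data set can be made nearly indistinguishable from a benignly masked sample of the target. We also show that the localized guarantee in the earlier work is incorrect, and we repair it.
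\end{abstract}

\section{Introduction and Threat Model}

Data poisoning usually requires inserting or changing records, and signatures or audits can rule out both. Omission remains possible, and it attracts little suspicion because real data sets are often incomplete. Koyuncu, Gittens, Yener and Yung~\cite{kgyy} formalized this threat as \emph{adversarial missingness} (AM).

Their model has three parties. A data provider holds complete records from a true SCM $P$ and hides some entries after inspecting each record. A modeler fits an SCM to what remains. An optional auditor checks that the fitted SCM is close to $P$ in KL-divergence. The provider wants the fit to be an adversarial SCM $Q$, typically one with a different graph, and wants to hide as little as possible.

The main guarantee of~\cite{kgyy} is that, when the ratio of the two densities is bounded, rejection sampling makes $Q$ a global maximizer of the modeler's objective. That paper asks how the missingness rate trades off against the auditor's tolerance, and whether provable attacks exist for finite data. We strengthen the guarantee and answer both questions for linear Gaussian SCMs.

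\paragraph{Contributions.}
(i) We identify three limits of the existing attack: it excludes KL-optimal Gaussian targets, its rate can be $1-O(1/d)$, and its localized version can fail (Section~\ref{sec:form}).
(ii) We introduce sequential rejection sampling for general SCMs. It repairs the localized attack and gives dimension-free rates for a class of nonlinear additive noise models (Section~\ref{sec:seq}).
(iii) Our main result, Theorem~\ref{thm:main}, makes \emph{any} Gaussian target with $\KL(P\|Q)\le\beta$ the \emph{unique} maximizer among Gaussians. The rate is $O(\sqrt{\kappa\log(2\kappa)\,\beta/d})$, where $\kappa$ is a condition number.
(iv) We give a finite-sample attack that applies to every learning algorithm, and lower bounds for both Gaussian attacks (Section~\ref{sec:gauss}).

\paragraph{Notation.}
The laws $P$ and $Q$ on $\mathbb R^d$ have densities $p$ and $q$ with respect to a fixed product measure. A missingness mechanism draws, given a record $X\sim P$, the set $R\subseteq[d]$ of observed indices. We write $R_j$ for the indicator of $j\in R$, and
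\[
\varepsilon_j=\Pr(R_j=0),\qquad \gamma=\frac1d\sum_j\varepsilon_j .
\]
The number $\gamma$ is the \emph{missingness rate}. For $r\subseteq[d]$, the symbols $x_r$, $P_r$, $p_r$ and $\Sigma_{rr}$ denote subvectors, marginals and principal submatrices. The Loewner order is $\preceq$, and $G$ is a standard normal variable with density $\varphi$. Gaussian SCMs are centered and nondegenerate.

\section{Background}

An SCM expresses each variable as a function of its parents in a directed acyclic graph (DAG) and of an independent noise. Its density is then the product of the conditional densities of the variables given their parents. A linear Gaussian SCM has the form $X=B^\top X+N$ with independent Gaussian noises. Every centered nondegenerate Gaussian law arises in this way.

Data are missing completely at random (MCAR) if the mask is independent of the record. They are missing at random if the probability of each mask depends only on the entries it reveals~\cite{rubin}. In these cases likelihood inference may ignore the mechanism, as MissDAG~\cite{missdag} and MissGLasso~\cite{sb} do.

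AM attacks on such learners were developed in~\cite{kgyy,tist}. Our comparisons refer to the arXiv version~\cite{kgyy}. Later work attacks imputation and complete-case analysis through bi-level optimization and evaluates the attacks experimentally~\cite{blamm}.

Related constructions appear in lower bounds for estimation. Ma et al.~\cite{ma} introduced realisable contamination, in which a fraction of the records is masked nonignorably. Verchand et al.~\cite{vphk} treat Gaussian covariances in that model with few missingness patterns. The recent work closest to ours is by Caramanis, Kalavasis and Kouridakis~\cite{ckk}. They mask an isotropic Gaussian so that it resembles a shifted one under uniform masking, and give related constructions for regression. They treat specially chosen pairs of laws, and their budget counts nonignorably masked records. Budgets that count entries are studied for means in~\cite{liu} and for regression in~\cite{ddklp}. Those lower bounds allow nonignorable masking of both competing laws, so they do not determine what a modeler who ignores the mechanism will learn.

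Several of our tools are borrowed. Each stage of our sampler is a splitting of the kind used in maximal couplings~\cite{thor}, and the stages follow the usual hybrid argument. Keeping the state independent of past rejections recalls the randomness recycler~\cite{fh}. The scale $\sqrt{\beta/d}$ is that of Marton's transportation inequality~\cite{marton}. Separating a bounded function of a Gaussian into a linear part and a residual is familiar from Grothendieck-type rounding~\cite{an}.

\section{Formulation of Adversarial Missingness}\label{sec:form}

\paragraph{Objective of the modeler and goals of the adversary.}
Following~\cite{kgyy}, the modeler has a family $\{P_\theta\}$ of SCMs containing $Q=P_{\theta_\alpha}$ and maximizes
\begin{equation}\label{eq:J}
J(\theta)=\E\big[\log p_{\theta,R}(X_R)\,\big|\,R\ne\emptyset\big].
\end{equation}
We assume that $J(\theta_\alpha)$ is finite, which is automatic for Gaussians. The auditor accepts $Q$ if $\KL(P\|Q)\le\beta$. The adversary knows $P$ and $Q$, and seeks a mechanism with small $\gamma$ under which $Q$ maximizes $J$.

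Let $\M(H,\pi)$ be the law of $(R,Y_R)$ when $Y\sim H$ and $R\sim\pi$ are independent. A mechanism \emph{imitates} $H$ if $(R,X_R)\sim\M(H,\pi)$ for some $\pi$. Its output then has exactly the law of MCAR data from $H$.

\begin{lemma}[Attack Success]\label{lem:success}
Suppose that a mechanism imitates $H$ and $\Pr(R=[d])>0$. Suppose also that either $H=Q$, or the family is Gaussian and $H$ has the mean and covariance of $Q$. Then $Q$ is the only law in the family that maximizes $J$.
\end{lemma}

\begin{proof}
Gaussian log-densities are quadratic, so in the second case replacing $H$ by $Q$ leaves $J$ unchanged. In both cases we obtain the identity used in~\cite{kgyy},
\[
J(\theta_\alpha)-J(\theta)=\sum_{r\ne\emptyset}\Pr(R=r\mid R\neq\emptyset)\,\KL(Q_r\|P_{\theta,r}).
\]
The term $r=[d]$ is positive unless $P_\theta=Q$.
\end{proof}

The modeler then learns the adversarial graph to the extent that $Q$ identifies it. For example, the DAG is identified within Gaussian SCMs with equal noise variances~\cite{pb}.

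\paragraph{Limits of one-shot rejection sampling.}
The sampler of~\cite{kgyy} assumes that each $\Lambda_r=\sup q_r/p_r$ is finite. It selects $r\neq\emptyset$ with probability $w_r\,q_r(x_r)/(\Lambda_rp_r(x_r))$ and otherwise hides the whole record. The weights $w_r\ge0$ must make these probabilities sum to at most one.

A useful test case is the \emph{pair model} $P^{(c)}$, for $0<c\le1/2$ and even $d$. It consists of $d/2$ independent Gaussian pairs with unit variances and correlation $c$, so its graph has $d/2$ disjoint edges.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(a)] Let $P$ be a linear Gaussian SCM, and let $Q\ne P$ be the KL-optimal linear Gaussian SCM on a subgraph. Then $\sup q/p=\infty$. Moreover, no mechanism produces, with positive probability, complete records whose law is $Q$.
\item[(b)] Let $P=P^{(c)}$ and $Q=\N(0,(1-c)I)$. All $\Lambda_r$ are finite, but the sampler has $\gamma\ge1-2/(ecd)$ for every admissible choice of weights.
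\item[(c)] There are binary SCMs satisfying the hypotheses of the localized attack \cite[Lemma~1 and its corollary]{kgyy} on a set $\mathcal V$, for which no mechanism that hides only entries in $\mathcal V$ makes $Q$ a maximizer.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:limits}. Part (a) shows that an attack covering all Gaussian targets cannot rely on reproducing the target law exactly.

\section{Adversarial Missingness via Sequential Rejection Sampling}\label{sec:seq}

We move from $P$ to the target through intermediate laws $H_i$ with densities $h_i$. Consecutive laws have the same marginal outside a block $T_i$ of variables.

The adversary keeps a private copy $z$ of the record. At stage $i$ it accepts with probability $a_ih_i(z)/h_{i-1}(z)$, for a suitable constant $a_i$. On rejection it hides the entries in $T_i$, and redraws them in the private copy from their conditional law under $H_i$. Only original entries are ever released. The theorem also covers the case in which the displayed ratio sometimes exceeds one.

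\begin{theorem}[Sequential Rejection Sampling]\label{thm:seq}
Let $P=H_0,H_1,\dots,H_k=H$ be laws such that $H_{i-1}$ and $H_i$ have the same marginal on $[d]\setminus T_i$. Choose $a_i\in(0,1]$ and put
\[
\eta_i=\int(a_ih_i-h_{i-1})_+ .
\]
Let $\pi$ be the law of the mask obtained by hiding each block $T_i$ independently with probability $1-a_i$. There is a mechanism with $R\sim\pi$ such that the law of $(R,X_R)$ is within total variation distance $\sum_i\eta_i$ of $\M(H,\pi)$. In particular, it imitates $H$ if $a_ih_i\le h_{i-1}$ for all $i$.
\end{theorem}

Proofs for this section are in Appendix~\ref{app:seq}. A single stage with $T_1=[d]$ is the sampler of~\cite{kgyy} with all weight on complete records. Changing one conditional distribution at each stage gives the following result.

\begin{corollary}[Local Modifications]\label{cor:local}
Let $P$ and $Q$ factorize over a common DAG. Suppose that
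$\Lambda^{(j)}=\sup q(x_j\mid x_{\mathrm{pa}_j})/p(x_j\mid x_{\mathrm{pa}_j})$
is finite for every $j$. There is a mechanism that imitates $Q$, makes $Q$ the unique maximizer of $J$, and has
\[
\varepsilon_k=1-\prod_{j\in\mathrm{an}(k)}\frac1{\Lambda^{(j)}},
\]
where $\mathrm{an}(k)$ consists of $k$ and its ancestors.
\end{corollary}

This repairs the localized edge deletion of~\cite{kgyy} under the same ratio condition. To change the equation of a node $s$, it suffices to hide $s$ and its \emph{descendants} with probability $1-1/\Lambda^{(s)}$. When the structural equations are smooth, each descendant need only be hidden in proportion to how far it is moved.

\begin{corollary}[Additive Noise Models]\label{cor:anm}
Let $P$ and $Q$ be given by $X_j=f_j(X_{<j})+N_j$ and $Y_j=\tilde f_j(Y_{<j})+N_j$. Suppose that the noises are independent with $1$-Lipschitz log-densities, that $f_j$ is $L_{ij}$-Lipschitz in $x_i$ (with $L_{ij}=0$ for $i\ge j$), and that $\sup|\tilde f_j-f_j|\le s_j<\infty$. Put $\mu=(I-L^\top)^{-1}s$. There is a mechanism that imitates $Q$, makes $Q$ the unique maximizer of $J$, and has
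\[
\varepsilon_j\le\Big(1+\sum_kL_{jk}\Big)\mu_j .
\]
If every row sum of $L$ is at most $c<1$, then $\gamma\le\frac{1+c}{1-c}\cdot\frac1d\sum_js_j$.
\end{corollary}

Standard Laplace and logistic noises satisfy the hypothesis. The joint density ratio may be exponentially large in $d$, and it does not enter the bound.

\section{Optimal Missingness Rates for Linear Gaussian SCMs}\label{sec:gauss}

Let $P=\N(0,\Sigma)$ and $Q=\N(0,\Sigma')$, with $\KL(P\|Q)\le\beta$. Choose $\lambda>0$ and $\kappa\geq1$ so that the eigenvalues of both matrices lie in $[\lambda,\kappa\lambda]$. The two graphs need not be related: edges may be deleted, added or reversed. Define
\begin{equation}\label{eq:rho}
\Delta=\Sigma'-\Sigma,\qquad \bS=\frac{\Sigma+\Sigma'}2,\qquad
\rho_j=\sqrt{\frac{(\Delta\bS^{-1}\Delta)_{jj}}{\lambda}} .
\end{equation}
The number $\rho_j$ measures the change in row $j$ of the covariance matrix.

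\begin{theorem}[Every Gaussian Target Is Attainable]\label{thm:main}
There is a mechanism that imitates a law with mean zero and covariance $\Sigma'$. Its indicators $R_1,\dots,R_d$ are mutually independent, with
\[
\varepsilon_j<1\qquad\text{and}\qquad\varepsilon_j\le18\,\rho_j\sqrt{\log(36\kappa)} .
\]
Under this mechanism $Q$ is the unique maximizer of $J$ among Gaussian laws, and
\[
\gamma\le72\sqrt{\frac{\kappa\log(36\kappa)\,\beta}{d}} .
\]
\end{theorem}

Proofs of the upper bounds are in Appendix~\ref{app:gauss}. We write the record as a latent Gaussian vector plus white noise, and shift the mean of each noise coordinate by a function of the latent vector. Rejection sampling can realize a bounded shift at a cost proportional to its size. Clipping the shifts disturbs the covariance, and a fixed-point argument cancels the disturbance exactly.

The theorem covers the targets in Proposition~\ref{prop:limits}(a). In the example of Proposition~\ref{prop:limits}(b), it replaces the rate $1-O(1/(cd))$ by $O(c)$.

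The imitated law is generally not Gaussian, so Theorem~\ref{thm:main} concerns modelers who use the Gaussian likelihood. The next result makes no assumption about the modeler.

\begin{theorem}[Finite Data and Arbitrary Modelers]\label{thm:finite}
Let $n\ge1$, $0<\delta<1$ and $\ell=\log(2nd/\delta)$. There is a mechanism whose mask law $\pi$ has independent coordinates, with
\[
\varepsilon_j<1,\qquad\varepsilon_j\le3\ell\rho_j,\qquad\gamma\le12\,\ell\sqrt{\kappa\beta/d},
\]
such that $n$ independent masked records are within total variation distance $\delta$ of $\M(Q,\pi)^{\otimes n}$.
\end{theorem}

Suppose an algorithm recovers the graph of $Q$ with probability $1-\delta'$ from $n$ MCAR records with mask law $\pi$. On the attacked data it then returns that graph with probability at least $1-\delta'-\delta$. Likewise, a test of this benign hypothesis has power at most $\delta$ above its level.

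The bounds on the individual $\varepsilon_j$ give more when few edges change.

\begin{corollary}[Edge Edits]\label{cor:edges}
Let $P$ and $Q$ have unit noise variances and weight matrices $B$ and $B'$. Suppose that the absolute row and column sums of $I-B$, $I-B'$ and their inverses are at most $D$. The mechanism of Theorem~\ref{thm:main} then hides on average at most
\[
36D^5\sqrt{\log(36D^4)}\,\sum_{i,j}|B_{ij}-B'_{ij}|
\]
entries per record, whatever the value of $d$.
\end{corollary}

We finish with lower bounds, proved in Appendix~\ref{app:lower}.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let the modeler's family consist of all linear Gaussian SCMs.
\begin{enumerate}
\item[(a)] For every Gaussian $P$ and $0<\beta\le d/4$, the target with $\Sigma'=(1+2\sqrt{\beta/d})\Sigma$ has $\KL(P\|Q)\le\beta$. Every mechanism that makes it a maximizer of $J$ has $\gamma\ge\sqrt{\beta/d}$.
\item[(b)] Let $P=P^{(c)}$ and $Q=\N(0,I)$, so that $\KL(P\|Q)\le dc^2/3$. Every mechanism that makes $Q$ a maximizer has $4\gamma\sqrt{\log(\sqrt2/\gamma)}\ge c$. Every mechanism that imitates a centered law with covariance $I$ has $\gamma\ge c/2$.
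\item[(c)] Let $k$ divide $d$, let $\kappa=3k$, and let $0<\beta\le d/(4k)$. There are $P,Q$ with these parameters such that imitating any centered law with covariance $\Sigma'$ requires $\gamma\ge\frac13\sqrt{\kappa\beta/d}$.
\item[(d)] Let $P,Q$ be as in (b), and let $n$ exceed an absolute constant. If $n$ masked records are within total variation distance $1/2$ of $\M(Q,\pi)^{\otimes n}$, then the missingness rate of $\pi$ is at least $\frac12(1-n^{-c/4}-6n^{-1/4})$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main} and part (a), the optimal worst-case rate is $\Theta(\sqrt{\beta/d})$ for each fixed $\kappa\ge2$ and all $\beta\le d/4$. The target in (a) keeps the true graph. Part (b) gives the same order for edge deletion among imitating mechanisms, and loses only the square root of a logarithm among all mechanisms. Part (c) shows that imitating mechanisms must pay the factor $\sqrt\kappa$.

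For $c\ge n^{-1/4}$ and large $n$, the bound in (d) has order $\min\{1,c\log n\}$. This matches Theorem~\ref{thm:finite} when $d/\delta$ is polynomial in $n$.

\section{Conclusion}

Performing rejection sampling in stages replaces a global density ratio by local costs. For well-conditioned linear Gaussian SCMs, every target that the auditor accepts can be forced on the modeler at rate $O(\sqrt{\beta/d})$, and this order is optimal. A fixed KL tolerance therefore leaves the modeler open to attacks that hide a vanishing fraction of the entries as $d$ grows.

Three questions remain. (1) Can the factor $\sqrt{\log(36\kappa)}$ be removed? (2) Can the fixed point used in Theorem~\ref{thm:main} be computed efficiently? We prove only that it exists, whereas the attack of Theorem~\ref{thm:finite} is explicit. (3) Can mechanisms that do not imitate an MCAR sample attain the first bound in Theorem~\ref{thm:lower}(b)?

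\begin{thebibliography}{99}
\bibitem{kgyy} D. Koyuncu, A. Gittens, B. Yener, and M. Yung. Deception by omission: Using adversarial missingness to poison causal structure learning. arXiv:2305.20043, 2023.
\bibitem{tist} D. Koyuncu, A. Gittens, B. Yener, and M. Yung. Adversarial missingness attacks on causal structure learning. \emph{ACM Trans. Intell. Syst. Technol.}, 15(6), 2024.
\bibitem{blamm} D. Koyuncu, A. Gittens, B. Yener, and M. Yung. Exploiting missing data remediation strategies using adversarial missingness attacks. arXiv:2409.04407.
\bibitem{rubin} D. B. Rubin. Inference and missing data. \emph{Biometrika}, 63, 1976.
\bibitem{missdag} E. Gao et al. MissDAG: Causal discovery in the presence of missing data with continuous additive noise models. \emph{NeurIPS}, 2022.
\bibitem{sb} N. St\"adler and P. B\"uhlmann. Missing values: Sparse inverse covariance estimation and an extension to sparse regression. \emph{Stat. Comput.}, 22, 2012.
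\bibitem{ma} T. Ma, K. A. Verchand, T. B. Berrett, T. Wang, and R. J. Samworth. Estimation beyond missing (completely) at random. arXiv:2410.10704.
\bibitem{vphk} K. A. Verchand, A. Pensia, S. Haque, and R. Kuditipudi. High-dimensional estimation with missing data: Statistical and computational limits. arXiv:2603.16712.
\bibitem{ckk} C. Caramanis, A. Kalavasis, and A. Kouridakis. Statistical obstructions and algorithms in learning with partial missingness. arXiv:2612.36050.
\bibitem{liu} Z. Liu, J. Park, T. Rekatsinas, and C. Tzamos. On robust mean estimation under coordinate-level corruption. \emph{ICML}, 2021.
\bibitem{ddklp} I. Diakonikolas, J. Diakonikolas, D. M. Kane, J. C. H. Lee, and T. Pittas. Linear regression under missing or corrupted coordinates. Preprint, 2025.
\bibitem{thor} H. Thorisson. \emph{Coupling, Stationarity, and Regeneration}. Springer, 2000.
\bibitem{fh} J. A. Fill and M. Huber. The randomness recycler: A new technique for perfect sampling. \emph{FOCS}, 2000.
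\bibitem{marton} K. Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32, 1986.
\bibitem{an} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 35, 2006.
\bibitem{pb} J. Peters and P. B\"uhlmann. Identifiability of Gaussian structural equation models with equal error variances. \emph{Biometrika}, 101, 2014.
\end{thebibliography}

\appendix

\section{Limits of One-Shot Rejection Sampling}\label{app:limits}

\begin{proof}[Proof of Proposition~\ref{prop:limits}]
(a) Write $P=\N(0,\Sigma)$ and $Q=\N(0,\Sigma')$. The KL-optimal SCM takes as its weights $b_j$ the coefficients of the regression, under $P$, of $X_j$ on its remaining parents. Its noise variance $v_j$ is the residual variance of that regression \cite[Appendix~A]{kgyy}. Hence
\[
\tr(\Sigma'^{-1}\Sigma)=\sum_j\frac{\E(X_j-b_j^\top X)^2}{v_j}=d .
\]
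If $q/p$ is bounded, then $\Sigma'^{-1}\succeq\Sigma^{-1}$, so all eigenvalues of $\Sigma^{1/2}\Sigma'^{-1}\Sigma^{1/2}$ are at least one. They sum to $d$, which forces $Q=P$. Finally, if complete records have law $Q$, then $\Pr(R=[d])\,q\le p$ almost everywhere. Thus $\Pr(R=[d])=0$.

(b) Since $\Sigma_{rr}\succeq(1-c)I$, every ratio $q_r/p_r$ is maximized at zero. Admissibility at $x=0$ therefore gives $\sum_rw_r\le1$.

A variable observed without its partner contributes a factor $(1-c)^{-1/2}\ge e^{c/2}$ to $\Lambda_r$. An observed pair contributes $\sqrt{(1+c)/(1-c)}\ge e^c$. Pattern $r$ has probability $w_r/\Lambda_r$, so
\[
d(1-\gamma)=\sum_r\frac{w_r|r|}{\Lambda_r}\le\max_{k\ge0}ke^{-ck/2}\le\frac2{ec}.
\]

(c) Under $P$, let $X_1$ be a fair bit, and in the chain $1\to2\to3$ let each child copy its parent with probability $3/4$. Obtain $Q$ by deleting the edge $1\to2$ and making $X_2$ Bernoulli$(1/4)$. Take $\mathcal V=\{1,2\}$. The density ratio is bounded and the law of $X_3$ given $X_{\mathcal V}$ is unchanged, as the localized attack requires. However, $P(X_3=1)=1/2$ and $Q(X_3=1)=3/8$.

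Put $\tilde q(x)=p_{\{3\}}(x_3)\,q(x_1,x_2\mid x_3)$. This law also factorizes over the adversarial graph, so it belongs to the family of binary SCMs on that graph. If $X_3$ is always observed, its objective value exceeds that of $Q$ by $\KL(P_{\{3\}}\|Q_{\{3\}})>0$.
\end{proof}

The argument in~\cite{kgyy} fails at the pattern that hides all of $\mathcal V$. Given that pattern, the record has density $(p-q/\Lambda_{\mathcal V})/(1-1/\Lambda_{\mathcal V})$, which differs from $q$.

\section{Sequential Rejection Sampling}\label{app:seq}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
We first construct stage $i$. Split a state as $(u,v)$, where $v$ contains the coordinates in $T_i$. The variable $u$ has the same law under $H_{i-1}$ and $H_i$. Given $u$, let $f$ and $f'$ be the respective conditional densities of $v$.

We couple $v\sim f$ with a pair $(v',\omega)\sim f'\otimes\mathrm{Bernoulli}(a_i)$. Place the subdensity $\min\{f,a_if'\}$ on the event $\{v'=v,\ \omega=1\}$. The unused parts of the two prescribed laws have equal mass. If this mass is positive, couple them by their normalized product. The unused mass with $\omega=1$ is $\int(a_if'-f)_+$, so averaging over $u$ gives
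\begin{equation}\label{eq:fail}
\Pr(\omega=1,\ v'\ne v)\le\eta_i .
\end{equation}
Conditioning on $(u,v)$ defines a kernel that outputs a new state $(u,v')$ and a coin $\omega$.

Start from $S^{(0)}=X$ and apply these kernels in order, with fresh randomness, to obtain states $S^{(i)}$ and coins $\omega_i$. We claim that $S^{(i)}\sim H_i$ and that $S^{(i)},\omega_1,\dots,\omega_i$ are mutually independent. Assume this for $i-1$. The pair $(S^{(i)},\omega_i)$ depends only on $S^{(i-1)}$ and fresh randomness, so it is independent of the earlier coins. Its law is $H_i\otimes\mathrm{Bernoulli}(a_i)$ by construction. This proves the claim.

Let $R$ be the complement of $\bigcup_{i:\omega_i=0}T_i$, and let $Y=S^{(k)}$. Then $R\sim\pi$ and $(R,Y_R)\sim\M(H,\pi)$. Outside the events in~\eqref{eq:fail}, a coordinate changes only at a stage that hides it. Hence $\Pr(X_R\ne Y_R)\le\sum_i\eta_i$.
\end{proof}

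These mechanisms all have $\Pr(R=[d])\ge\prod_ia_i>0$. The uniqueness assertions below therefore follow from Lemma~\ref{lem:success}.

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Number the variables in a topological order. Let $H_j$ use the conditionals of $Q$ at nodes $1,\dots,j$ and those of $P$ elsewhere. Let $T_j$ consist of $j$ and its descendants.

The complement of $T_j$ is closed under taking parents, so its marginal density is the product of its own conditionals. These agree under $H_{j-1}$ and $H_j$. Also $h_j\le\Lambda^{(j)}h_{j-1}$. Apply Theorem~\ref{thm:seq} with $a_j=1/\Lambda^{(j)}$, and note that $k\in T_j$ exactly when $j\in\mathrm{an}(k)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:anm}]
Drive both SCMs with the same noise and put $m_j=Y_j-X_j$. Then $|m_j|\le s_j+\sum_iL_{ij}|m_i|$, so $|m_j|\le\mu_j$ by induction. The vectors $N_{<j}$, $X_{<j}$ and $Y_{<j}$ determine one another, and each determines $m_j$.

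Let $H_j$ be the law of $(Y_{\le j},X_{>j})$ and let $T_j=\{j\}$. The marginals of $H_{j-1}$ and $H_j$ outside $j$ coincide. Condition on the first $j-1$ coordinates, which fixes $x_{<j}$ and $m_j$. The remaining coordinates have density $p(z_j,z_{>j}\mid x_{<j})$ under $H_{j-1}$, and density $p(z_j-m_j,z_{>j}\mid x_{<j})$ under $H_j$.

If $\nu_k$ is the density of $N_k$, then
\[
\log p(x_{\ge j}\mid x_{<j})=\sum_{k\ge j}\log\nu_k\big(x_k-f_k(x_{<k})\big).
\]
This function is $(1+\sum_kL_{jk})$-Lipschitz in $x_j$. Thus $a_jh_j\le h_{j-1}$ for $a_j=\exp(-(1+\sum_kL_{jk})\mu_j)$, and Theorem~\ref{thm:seq} gives the first claim. The second follows from $\sum_j\mu_j\le\sum_js_j+c\sum_j\mu_j$.
\end{proof}

\section{Attacks on Linear Gaussian SCMs}\label{app:gauss}

A common rescaling of the variables preserves $\rho_j$, $\kappa$ and $\beta$, so we assume $\lambda=1$. The first lemma converts the bounds on $\varepsilon_j$ into the stated bounds on $\gamma$.

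\begin{lemma}\label{lem:kl}
We have $d^{-1}\sum_j\rho_j\le4\sqrt{\kappa\beta/d}$.
\end{lemma}

\begin{proof}
Let $u_i$ be the eigenvalues of $\Sigma'^{-1}\Sigma$, so that $\sum_i(u_i-1-\log u_i)\le2\beta$. For $u>0$,
\[
u-1-\log u=\int_1^u\frac{t-1}t\,dt\ge\frac{(u-1)^2}{2\max\{1,u\}}\ge\frac{(u-1)^2}{2(u+1)^2}.
\]
The matrix $E=\bS^{-1/2}\Delta\bS^{-1/2}$ has eigenvalues $2(1-u_i)/(1+u_i)$, so $\tr E^2\le16\beta$. Therefore $\sum_j\rho_j^2=\tr(\bS E^2)\le16\kappa\beta$. Apply the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Reduction to one dimension}

Put $A=\Sigma-I/2$ and $A'=\Sigma'-I/2$. Then
\[
A,A'\succeq I/2\qquad\text{and}\qquad A+A'=2\bS-I\succeq\bS\succeq I .
\]
Let $g\sim\N(0,I)$ and $W=A^{1/2}g$. Given $g$, let the coordinates of two vectors $Z$ and $Z'$ all be independent, where $Z_j$ has density $\varphi$ and $Z'_j$ has a density $\nu_j(\cdot\mid g)$ to be chosen. Set
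\[
X=W+Z/\sqrt2\sim P,\qquad Y=W+Z'/\sqrt2 .
\]
Let $H_j$ be the law of $(Y_{\le j},X_{>j})$ and let $T_j=\{j\}$. These laws satisfy the hypothesis of Theorem~\ref{thm:seq}. Given $g$, consecutive hybrids are product laws that differ in one factor. Convexity of the positive part therefore gives
\begin{equation}\label{eq:eta}
\eta_j\le\E\int\big(a_j\nu_j(z\mid g)-\varphi(z)\big)_+\,dz .
\end{equation}

The conditional means of $Z'$ will come from the following linear shift.

\begin{lemma}\label{lem:linear}
For $A''\succ0$, put $U=A^{-1/2}A''A^{-1/2}$ and $m=A^{1/2}(U^{1/2}-I)g$. Then $W+m\sim\N(0,A'')$ and
\[
\Cov(m)\preceq(A''-A)(A''+A)^{-1}(A''-A)\preceq A''+A .
\]
\end{lemma}

\begin{proof}
The first claim holds because $W+m=A^{1/2}U^{1/2}g$. For $u>0$ we have $(\sqrt u-1)^2\le(u-1)^2/(u+1)\le u+1$. Apply these inequalities to the eigenvalues of $U$, and multiply on both sides by $A^{1/2}$.
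\end{proof}

\subsection{The exact attack}

We first replace the linear shift by a bounded one that produces exactly the required covariance.

\begin{lemma}[Bounded Shifts]\label{lem:bounded}
There is a measurable function $\tilde m=\tilde m(g)$ such that $\E\tilde m=0$, $\Cov(W+\tilde m)=A'$, and
\[
\sqrt2\,|\tilde m_j|\le3.6\,\rho_j\sqrt{\log(36\kappa)}\qquad\text{for all }j .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: clipping.} Let $K=\sqrt{2\log(36\kappa)}$, so that $\Pr(|G|>K)\le e^{-K^2/2}=1/(36\kappa)$. Define the odd functions
\[
\psi(x)=\frac{\max\{-K,\min\{x,K\}\}}{\Pr(|G|\le K)},\qquad \xi(x)=\psi(x)-x .
\]
Then $|\psi|\le36K/35$. Gaussian integration by parts gives $\E[G\psi(G)]=\E\psi'(G)=1$, so $\E[G\xi(G)]=0$. Consequently
\[
\chi:=\E\xi(G)^2=\E\psi(G)^2-1\le\Big(1-\frac1{36\kappa}\Big)^{-2}-1\le\frac1{12\kappa}.
\]

\emph{Step 2: a family of linear shifts.} Consider the nonempty compact convex set of symmetric matrices
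\[
\mathcal F=\{F:\ 0\preceq F\preceq I/4,\ \ F_{jj}\le\rho_j^2/4\text{ for all }j\}.
\]
For $F\in\mathcal F$, take $m$ from Lemma~\ref{lem:linear} with $A''=A'-F\succeq I/4$. Put $\Gamma=\Cov(m)$ and $\tau_j=\sqrt{\Gamma_{jj}}$. The lemma gives $\Gamma\preceq2\kappa I$. Since $A+A'-F\succeq\frac34\bS$, it also gives
\[
\Gamma\preceq\tfrac43(\Delta-F)\bS^{-1}(\Delta-F)\preceq\tfrac83\big(\Delta\bS^{-1}\Delta+F\bS^{-1}F\big).
\]
Now $F\bS^{-1}F\preceq F^2\preceq F/4$. Taking diagonal entries yields
\begin{equation}\label{eq:tau}
\tau_j^2\le\tfrac83\big(1+\tfrac1{16}\big)\rho_j^2\le3\rho_j^2 .
\end{equation}

\emph{Step 3: the error caused by clipping.} Put
\[
\tilde m_j=\tau_j\psi(m_j/\tau_j),\qquad\zeta_j=\tilde m_j-m_j=\tau_j\xi(m_j/\tau_j),
\]
with both equal to zero when $\tau_j=0$. Both vectors are centered. Since $\E[g\mid m_j]$ is linear in $m_j$ and $\E[G\xi(G)]=0$, we have $\E[\zeta_jg]=0$. The vector $W+m$ is linear in $g$, so
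\begin{equation}\label{eq:cov}
\Cov(W+\tilde m)=A'-F+\Phi(F),\qquad\text{where }\Phi(F):=\Cov(\zeta).
\end{equation}

\emph{Step 4: $\Phi$ maps $\mathcal F$ into itself.} Clearly $\Phi(F)\succeq0$. By~\eqref{eq:tau}, $\Phi(F)_{jj}=\chi\tau_j^2\le\rho_j^2/4$.

For the remaining condition we may restrict to the indices with $\tau_j>0$. Let $C$ be the correlation matrix of $m$. Let $\alpha_k$ be the coefficients of $\xi$ in the orthonormal Hermite basis, so that $\alpha_0=0$ and $\sum_k\alpha_k^2=\chi$. Mehler's formula gives $\E[\zeta_i\zeta_j]=\tau_i\tau_j\sum_{k\geq1}\alpha_k^2C_{ij}^k$. Writing $\circ$ for the entrywise product, this says
\[
\Phi(F)=\sum_{k\ge1}\alpha_k^2\;\Gamma\circ C^{\circ(k-1)} .
\]
Each $C^{\circ(k-1)}$ is positive semidefinite with unit diagonal, by the Schur product theorem. The same theorem, applied to $2\kappa I-\Gamma\succeq0$, gives $\Gamma\circ C^{\circ(k-1)}\preceq2\kappa I$. Hence $\Phi(F)\preceq2\kappa\chi I\preceq I/6$.

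\emph{Step 5: a fixed point.} We have $m_j=v_j^\top g$, where $v_j$ depends continuously on $F$. Because $\xi$ is Lipschitz and $\xi(0)=0$, the map $v\mapsto|v|\,\xi(v^\top g/|v|)$, extended by zero at $v=0$, is continuous into $L^2$. Thus $\Phi$ is continuous.

Brouwer's theorem gives $F\in\mathcal F$ with $\Phi(F)=F$. For this $F$, the covariance in~\eqref{eq:cov} equals $A'$. Finally,~\eqref{eq:tau} gives
\[
\sqrt2\,|\tilde m_j|\le\tfrac{36}{35}\sqrt6\,K\rho_j\le3.6\,\rho_j\sqrt{\log(36\kappa)}.\qedhere
\]
\end{proof}

A translated normal density is not bounded by a multiple of $\varphi$. The next lemma supplies a substitute with the same first two moments.

\begin{lemma}\label{lem:1d}
For each $\bar b\ge0$ there are $a\in(0,1]$ with $1-a\le5\bar b$, and a measurable family of densities $\varphi_b$ for $|b|\le\bar b$, such that $\varphi_b$ has mean $b$ and variance one, and $a\varphi_b\le\varphi$.
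\end{lemma}

\begin{proof}
If $\bar b>1/4$, let $\varphi_b$ be uniform on $[b-\sqrt3,b+\sqrt3]$. The ratio $\varphi_b/\varphi$ is bounded uniformly over $|b|\le\bar b$, so some $a>0$ works. Also $1-a<1<5\bar b$.

Otherwise put $w=2|b|\le1/2$ and $v=(3+w)/4$, and let $\mu=\pm1/2$ have the sign of $b$. Let $\varphi_b$ be the density of the mixture
\[
(1-w)\,\N(0,1)+w\,\N(\mu,v).
\]
Its mean is $b$, and its second moment is $1-w+w(v+1/4)=1+b^2$. The largest ratio of the $\N(\mu,v)$ density to $\varphi$ is
\[
v^{-1/2}\exp\frac{\mu^2}{2(1-v)}=v^{-1/2}\exp\frac1{2(1-w)}\le\frac{2e}{\sqrt3}<3.5 .
\]
Hence $\varphi_b/\varphi\le1+2.5w\le1+5\bar b$. Take $a=1/(1+5\bar b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\tilde m$ from Lemma~\ref{lem:bounded}. For each $j$, apply Lemma~\ref{lem:1d} with $\bar b=3.6\,\rho_j\sqrt{\log(36\kappa)}$, and call the resulting constant $a_j$. Let $\nu_j(\cdot\mid g)$ be the resulting density $\varphi_b$ at $b=\sqrt2\,\tilde m_j(g)$.

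Given $g$, the vector $Y$ has mean $W+\tilde m$ and covariance $I/2$. It is therefore centered, with covariance $A'+I/2=\Sigma'$. By~\eqref{eq:eta}, every $\eta_j$ vanishes. Theorem~\ref{thm:seq} gives a mechanism that imitates the law of $Y$, with independent indicators and $\varepsilon_j=1-a_j$. Lemmas~\ref{lem:success} and~\ref{lem:kl} finish the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:edges}]
In this proof we return to the original scale. Put $\Theta=(I-B^\top)^{-1}$ and $\Theta'=(I-B'^\top)^{-1}$, so that $\Sigma=\Theta\Theta^\top$ and $\Sigma'=\Theta'\Theta'^\top$. A matrix whose absolute row and column sums are at most $D$ has operator norm at most $D$. We may therefore take $\lambda=D^{-2}$ and $\kappa=D^4$.

Let $|\cdot|_1$ denote the sum of the absolute entries of a matrix. The identities
\[
\Theta'-\Theta=\Theta'(B'-B)^\top\Theta,\qquad
\Delta=(\Theta'-\Theta)\Theta'^\top+\Theta(\Theta'-\Theta)^\top
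\]
give $|\Delta|_1\le2D^3|B'-B|_1$. By~\eqref{eq:rho}, $\lambda\rho_j$ is at most the Euclidean norm of row $j$ of $\Delta$. Thus $\sum_j\rho_j\le2D^5|B'-B|_1$, and we sum the bounds on $\varepsilon_j$ in Theorem~\ref{thm:main}.
\end{proof}

\subsection{The finite-sample attack}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Take $m$ from Lemma~\ref{lem:linear} with $A''=A'$. Put $b=\sqrt2\,m$ and $\nu_j(z\mid g)=\varphi(z-b_j)$. Then $Y\sim Q$ exactly, and $b_j\sim\N(0,\sigma_j^2)$ with $\sigma_j\le\sqrt2\,\rho_j$.

If $\sigma_j=0$, take $a_j=1$, which gives $\eta_j=0$. Otherwise put
\[
t_j=\frac1{2\max\{\sigma_j,\sigma_j^2\}},\qquad a_j=e^{-\ell/t_j}.
\]
Note that $t_j(t_j+1)\sigma_j^2\le3/4$. The integrand in~\eqref{eq:eta} is at most $\varphi(z-b_j)$, and it vanishes unless $b_jz-b_j^2/2>\ell/t_j$. With $G$ independent of $b_j$, Markov's inequality gives
\begin{align*}
\eta_j&\le\Pr\big(b_jG+b_j^2/2>\ell/t_j\big)
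\le e^{-\ell}\,\E\exp\big(t_j(t_j+1)b_j^2/2\big)\\
&=e^{-\ell}\big(1-t_j(t_j+1)\sigma_j^2\big)^{-1/2}\le2e^{-\ell}=\frac\delta{nd}.
\end{align*}
By Theorem~\ref{thm:seq}, the total variation error is at most $\delta/n$ for one record, and hence at most $\delta$ for $n$ records.

If $\sigma_j\le1$, then $1-a_j\le\ell/t_j=2\ell\sigma_j$. If $\sigma_j>1$, then $1-a_j<1<2\ell\sigma_j$, because $\ell>\log2$. In both cases $\varepsilon_j\le3\ell\rho_j$, and Lemma~\ref{lem:kl} bounds $\gamma$.
\end{proof}

A slight variant is easy to implement. Sample $(g,Z)$ from its Gaussian conditional law given $X$, and keep each $X_j$ independently with probability $\min\{1,a_je^{b_jZ_j-b_j^2/2}\}$. Given $g$, a kept coordinate has subdensity $\min\{\varphi,a_j\nu_j\}$ in place of the ideal $a_j\nu_j$. The same estimate therefore bounds the total variation error, and the rate increases by at most $\delta/(nd)$.

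\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We use the following bound, valid for $t\geq0$:
\begin{equation}\label{eq:kl1}
\KL\big(\N(0,1)\,\|\,\N(0,1+t)\big)=\frac12\int_0^t\frac{x\,dx}{(1+x)^2}\le\frac{t^2}4 .
\end{equation}

(a) Put $t=2\sqrt{\beta/d}\le1$. By~\eqref{eq:kl1}, $\KL(P\|Q)\le\beta$. At a maximizer, the derivative of $J$ along $s\mapsto s\Sigma'$ vanishes at $s=1$. This gives
\[
\E|R|=\E\big[X_R^\top(\Sigma'_{RR})^{-1}X_R\big],
\]
where the empty pattern contributes zero to both sides. The form $x_r^\top(\Sigma'_{rr})^{-1}x_r$ is the minimum of $x^\top\Sigma'^{-1}x$ over the hidden coordinates. Hence $d(1-\gamma)\le\tr(\Sigma'^{-1}\Sigma)=d/(1+t)$, and $\gamma\ge t/(1+t)\ge t/2$.

(b) The divergence is $-\frac d4\log(1-c^2)\le dc^2/3$. Label one pair $(1,2)$. If $Q$ is a maximizer, the derivatives of $J$ with respect to the covariance entries vanish at $I$. Thus
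\[
\E[R_j(X_j^2-1)]=0,\qquad\E[R_1R_2X_1X_2]=0 .
\]
The first identity implies $\E[(1-R_j)X_j^2]=\varepsilon_j$.

For an event $\mathcal E$ of probability $\varepsilon$, Jensen's inequality and $\E e^{G^2/4}=\sqrt2$ give $\E[G^2\mathbf 1_{\mathcal E}]\le4\varepsilon\log(\sqrt2/\varepsilon)$. We apply this to the partner of $X_j$ on the event $R_j=0$. By the Cauchy--Schwarz inequality,
\[
c=\E[(1-R_1R_2)X_1X_2]\le\sum_{j=1}^2\E\big[(1-R_j)|X_1X_2|\big]\le\sum_{j=1}^22\varepsilon_j\sqrt{\log(\sqrt2/\varepsilon_j)} .
\]
The function $\varepsilon\sqrt{\log(\sqrt2/\varepsilon)}$ is concave on $[0,1]$. Averaging over the pairs proves the first claim.

For the second claim, $V=(X_1-X_2)/\sqrt2$ has variance $1-c$ under $P$ and variance one under the imitated law. Therefore $\E[R_1R_2]=\E[R_1R_2V^2]\le1-c$, and $\varepsilon_1+\varepsilon_2\ge c$.

(c) Put $t=2\sqrt{k\beta/d}\le1$. Use $d/k$ independent blocks of size $k$, with covariance $I+\mathbf1\mathbf1^\top$ under $P$ and $I+(1+t)\mathbf1\mathbf1^\top$ under $Q$. All eigenvalues lie in $[1,3k]$. In each block one eigenvalue grows by a factor of at most $1+t$, so~\eqref{eq:kl1} gives $\KL(P\|Q)\le\beta$.

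Imitation implies $(1-\varepsilon_j)(2+t)=\E[R_jX_j^2]\le2$. Hence $\gamma\ge t/3\ge\frac13\sqrt{\kappa\beta/d}$.

(d) Choose $u$ with $\Pr(|G|>u)=n^{-1/2}$. For large $n$ we have $u^2\ge\frac12\log n$. The function $x\mapsto e^{x^2/2}\Pr(|G|>x)$ decreases on $[0,\infty)$. With $V$ as in (b), it follows that
\[
P(|V|>u)=\Pr\big(|G|>u/\sqrt{1-c}\big)\le n^{-1/2}e^{-cu^2/2}\le n^{-1/2-c/4}.
\]
Count the records in which both members of the pair are observed and $|V|>u$. Under any attack, this count is at most a binomial variable whose mean is at most $n^{1/2-c/4}$. Under $\M(Q,\pi)^{\otimes n}$ it is binomial with mean $s\sqrt n$, where $s=\pi(R_1=R_2=1)$. Both binomial variances are at most $\sqrt n$.

Suppose that $s\ge n^{-c/4}+6n^{-1/4}$. By Chebyshev's inequality, the count exceeds $n^{1/2-c/4}+3n^{1/4}$ with probability at most $1/9$ under the attack, and at least $8/9$ under $\M(Q,\pi)^{\otimes n}$. This contradicts the total variation bound. Each pair therefore has on average at least $1-s>1-n^{-c/4}-6n^{-1/4}$ hidden entries under $\pi$.
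\end{proof}

\end{document}
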